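# Task Size and Accuracy in Linear Representation Learning: Tight Exponents for ERM and Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bullins, Hazan, Kalai and Livni learn a linear representation from i.i.d. tasks by an online method, and suggest studying generalization through uniform convergence instead. We determine what that route costs. Let $\lambda$ be the regularization parameter, $\varepsilon$ the accuracy, and $m$ the largest number of examples in a task. For the hinge loss, when $\varepsilon$ and $m$ are fixed powers of $\lambda$ and $\varepsilon\to0$, the worst-case number of tasks is, up to factors $\lambda^{o(1)}$,

$$
\frac{\min\{m,\lambda^{-1/2}\}}{\lambda\varepsilon^2}\ \text{ for uniform convergence},\qquad
\frac1{\lambda\varepsilon^2}+\frac{\min\{m,(\lambda\varepsilon)^{-1/2}\}}{\lambda\varepsilon}\ \text{ for exact ERM}.
$$

In polynomially bounded dimension, the online method needs only $\tilde O(1/(\lambda\varepsilon^2))$ tasks. Thus empirical risk minimization (ERM) is polynomially suboptimal exactly when $m$ and $1/\lambda$ are both polynomially larger than $1/\varepsilon$. The ERM lower bound holds whichever minimizer is chosen. The upper bounds for ERM and uniform convergence are dimension-free, and hold for every nonnegative convex 1-Lipschitz loss that is at most one at the origin.

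**Keywords:** Multi-task learning, representation learning, uniform convergence, lower bounds.

## 1. Introduction

The standard way to learn a representation from many tasks is to choose the one that fits them best. The standard way to justify this is to show that all representations perform about as well on new tasks as on the observed ones. Bullins et al. (2019) avoid both steps. They score a linear representation by the regularized training loss of the best linear classifier on top of it, observe that the score is convex after a change of variable, and apply online-to-batch conversion. Their closing section leaves uniform convergence as a direction for further work, pointing to the nested optimization as the obstacle.

How much of their guarantee can be recovered without the online algorithm? We show that uniform convergence holds at a dimension-free rate, but that this rate deteriorates as tasks grow. The number of tasks it needs is proportional to the task size $m$ until $m$ reaches $\lambda^{-1/2}$. ERM follows a different law. It keeps up with the online method until $m$ reaches $1/\varepsilon$, and then falls behind in proportion to $m$ until $m$ reaches $(\lambda\varepsilon)^{-1/2}$. For the hinge loss, with $\varepsilon$ and $m$ fixed powers of $\lambda$, we prove upper and lower bounds with matching exponents in all these regimes.

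For the lower bounds, we show that a task with $m$ examples can impose about $m$ linear inequalities on one column of the learned matrix. We use these to make each of about $1/(\lambda\varepsilon)$ columns store a codeword recording which tasks were seen. For the upper bounds, we replace the learned matrix by a sample covariance matrix. A single perturbation lemma for this replacement gives both rates.

### 1.1. Related Work

Uniform convergence over tasks goes back to Baxter (2000). The closest bound to ours is due to Maurer (2009). For a related objective over trace-bounded matrices, its dependence on the number of tasks $T$ is $1/(\lambda\sqrt T)$, which corresponds to $1/(\lambda\varepsilon)^2$ tasks. Denevi et al. (2018) match this with an online method for ridge regression, and remark that lower bounds are needed to compare the two approaches. Bullins et al. (2019) obtain $O(\log d/(\lambda\varepsilon)^2)$ tasks in dimension $d$. ERM in their model is the multi-task feature learning method of Argyriou et al. (2008), which is equivalent to squared trace-norm regularization.

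In general stochastic convex optimization, Shalev-Shwartz et al. (2010) separated learnability from ERM, using a small perturbation to select a bad minimizer. Feldman (2016) built hard instances from error-correcting codes, and Burla and Livni (2026) forced every minimizer to encode the sample. Magen and Shamir (2023) and Schliserman and Koren (2024) gave lower bounds for vector-valued linear prediction. We borrow these ideas, but not the instances, which rely on a freely designed multivariate convex loss. Here the loss is the scalar hinge, and a task supplies only $m$ hinges. Our substitute is a linear relaxation of a code, in the spirit of J. Feldman et al. (2005), analyzed one variable at a time as in the sum-check protocol (Lund et al., 1992).

Our ERM upper bound follows Carmon et al. (2024) in splitting the loss into an affine part and a nonnegative remainder. Their bound is linear in the number of parameters, here of order $d^2$. We remove this dependence using PAC-Bayesian inequalities (Catoni, 2007), which for uniform convergence we chain as in Audibert and Bousquet (2007).

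## 2. Problem Setup

A *task* $\tau$ is a list of $|\tau|$ examples $(x_i,y_i)$, with $x_i$ in the unit ball of $\mathbb R^d$ and $y_i\in\{-1,1\}$. We call a loss *admissible* if $\ell(\cdot,y)$ is nonnegative, convex and 1-Lipschitz, and $\ell(0,y)\le1$. The hinge loss $(1-ya)_+$ is admissible. Following Bullins et al. (2019), a representation $M\in\mathbb R^{d\times d}$ with $M\succeq0$ and $\|M\|_F=1$ has loss

$$
\mathcal L_\lambda(M;\tau)=\min_w\ \frac\lambda2\|w\|^2+\frac1{|\tau|}\sum_i\ell(w^\top M^\top x_i,y_i).
$$

We assume $\lambda\le1$ and put $R=1/\lambda$. The loss depends only on $A=RMM^\top$, so we denote it by $f_\tau(A)$. The matrix $A$ ranges over

$$
\mathcal K=\{A\succeq0:\ \operatorname{tr}A=R\}.
$$

For a task distribution $\mathcal D$, let $f=\mathbb E f_\tau$ and $f^*=\min_{\mathcal K}f$. The *excess risk* of $A$ is $f(A)-f^*$. A hat denotes an average over $T$ i.i.d. tasks, and an *ERM* is an exact minimizer of $\hat f$ over $\mathcal K$. We write $\|x\|_A^2=x^\top Ax$, and $C$ and $c$ denote positive absolute constants.

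We study three task complexities. Each is the least $T_0$ such that the stated condition holds for all $T\ge T_0$, all $d\le R^2$, and all distributions on tasks with at most $m$ examples.

- $T_{\rm opt}$: a suitable learner has expected excess risk at most $\varepsilon$.
- $T_{\rm erm}$: the worst ERM has expected excess risk at most $\varepsilon$.
- $T_{\rm uc}$: $\mathbb E\sup_{\mathcal K}|f-\hat f|\le\varepsilon$.

The restriction on $d$ serves only to make the factor $\log d$ in the online bound negligible.

### 2.1. Main Results

We begin with the lower bounds.

**Theorem 1** *Let $\ell$ be the hinge loss. Fix $\nu>0$, $\theta\in[0,\infty]$ and $\xi>0$, and let $\varepsilon=\lambda^\nu$ and $m=\lceil\lambda^{-\theta}\rceil$. For all sufficiently small $\lambda$:*

1. *$T_{\rm opt}\ge c/(\lambda\varepsilon^2)$.*
2. *$T_{\rm erm}\ge\lambda^{\xi}\min\{m,(\lambda\varepsilon)^{-1/2}\}/(\lambda\varepsilon)$. The same bound holds for the best ERM.*
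3. *$T_{\rm uc}\ge\lambda^{\xi}\min\{m,\lambda^{-1/2}\}/(\lambda\varepsilon^2)$.*

The matching upper bounds are non-asymptotic.

**Theorem 2** *Let $\ell$ be admissible, let $d$ be arbitrary, and let $\mathcal D$ be supported on tasks with at most $m$ examples.*

1. *Matrix multiplicative weights (Algorithm 2 of Bullins et al., with a retuned step size) has expected excess risk at most $\sqrt{2\log d/(\lambda T)}$.*
2. *For $\varepsilon\le1/2$, the worst ERM has expected excess risk at most $\varepsilon$ whenever*
$$
T\ge C\log^3\!\Big(\frac1{\lambda\varepsilon}\Big)\left(\frac1{\lambda\varepsilon^2}+\frac{\min\{m,(\lambda\varepsilon)^{-1/2}\}}{\lambda\varepsilon}\right).
$$
3. *$\displaystyle\mathbb E\sup_{\mathcal K}|f-\hat f|\le C\log^2(2T)\sqrt{\frac{\min\{m,\lambda^{-1/2}\}}{\lambda T}}$.*

Part 1 of each theorem follows by standard arguments and serves as the baseline. In the setting of Theorem 1, each complexity therefore equals $\lambda^{-e+o(1)}$, with $e$ as follows.

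| Complexity | Exponent $e$ | $\varepsilon=\lambda^{1/3}$, unrestricted $m$ |
|---|---|---|
| $T_{\rm opt}$ | $1+2\nu$ | $5/3$ |
| $T_{\rm erm}$ | $1+\nu+\max\{\nu,\min\{\theta,\frac{1+\nu}2\}\}$ | $2$ |
| $T_{\rm uc}$ | $1+2\nu+\min\{\theta,\frac12\}$ | $13/6$ |

ERM has the optimal exponent if and only if $\theta\le\nu$ or $\nu\ge1$. Uniform convergence has it if and only if $\theta=0$.

## 3. Construction and Proofs

We first record the dual form of the loss. We then build the hard tasks and prove the two theorems in turn.

### 3.1. The Dual Problem

Let $\ell^*$ be the convex conjugate of $\ell$ in its first argument. For $\alpha\in[-1,1]^{|\tau|}$, define

$$
u_\alpha=\frac1{|\tau|}\sum_i\alpha_ix_i,\qquad
c_\tau(\alpha)=-\frac1{|\tau|}\sum_i\ell^*(-\alpha_i,y_i),\qquad
J_A(\alpha)=c_\tau(\alpha)-\tfrac12u_\alpha^\top Au_\alpha .
$$

Fenchel duality gives $f_\tau(A)=\max_\alpha J_A(\alpha)$, as in Lemma 3 of Bullins et al. We use this formula to define $f_\tau(A)$ for every symmetric $A$. Admissibility gives $c_\tau\le1$ and $c_\tau(0)\ge0$, so $0\le f_\tau(A)\le1$ for $A\succeq0$.

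For $A\succeq0$, let $u_A=u_\alpha$ for a maximizing $\alpha$. Since $c_\tau$ is concave,

$$
J_A(\alpha)\le f_\tau(A)-\tfrac12\|u_\alpha-u_A\|_A^2\quad\text{for all }\alpha,\qquad\qquad \|u_A\|_A^2\le2. \tag{1}
$$

The second inequality follows from the first at $\alpha=0$.

For the hinge loss with all labels $+1$, the dual reads

$$
f_\tau(A)=\max_{0\le\beta_i\le1/|\tau|}\ \sum_i\beta_i-\frac12\Big\|\sum_i\beta_ix_i\Big\|_A^2. \tag{2}
$$

All our hard tasks have labels $+1$. Replacing any example $(x,y)$ by $(-x,-y)$ would change nothing.

### 3.2. Construction

**Tasks that impose constraints.** Take vectors $b,p$ of norm at most $1/2$, a margin $\mu\in(0,1/2]$, and a list $\mathcal Z$ of vectors of norm at most 2. The task $\tau(b,p,\mu,\mathcal Z)$ consists of

- $|\mathcal Z|$ copies of each of $b$, $-b$ and $(1-\mu)b+p$;
- the example $b+\zeta/4$ for each $\zeta\in\mathcal Z$.

Define $\phi(a)=\max_{0\le\beta\le1/8}(\beta-\beta^2a/2)$. This function is convex and equals $1/(2a)$ for $a\ge8$.

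**Lemma 3** *Let $\tau=\tau(b,p,\mu,\mathcal Z)$, $A\succeq0$ and $a=\|p\|_A^2/\mu$. Then $f_\tau(A)\ge\frac12+\mu\phi(a)$. If $a>8$ and $v=Ap/a$, the following also hold.*

*(a) Equality holds if and only if $\langle b,v\rangle=1$ and $\langle\zeta,v\rangle\ge0$ for all $\zeta\in\mathcal Z$.*

*(b) Let $\bar\zeta=|\mathcal Z|^{-1}\sum_{\zeta\in\mathcal Z}\omega_\zeta\zeta$ with $\omega_\zeta\in[0,1]$, and let $0\le\kappa\le1/32$. Then*
$$
f_\tau(A)\ge\tfrac12+\mu\phi(a)-\kappa\langle\bar\zeta,v\rangle-\tfrac12\kappa^2\|\bar\zeta\|_A^2 .
$$

**Proof** Let $0\le\beta\le1/8$, and let $\bar\omega$ be the mean of the $\omega_\zeta$. In (2), assign total weight

- $1/4$ to the copies of $-b$,
- $\beta$ to the copies of $(1-\mu)b+p$,
- $4\kappa\omega_\zeta/|\mathcal Z|$ to each $b+\zeta/4$,
- $1/4-(1-\mu)\beta-4\kappa\bar\omega$ to the copies of $b$.

These weights are feasible, and the multiples of $b$ cancel. Hence

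$$
f_\tau(A)\ge\tfrac12+\mu\beta-\tfrac12\|\beta p+\kappa\bar\zeta\|_A^2 .
$$

Taking $\kappa=0$ gives the first claim, and taking $\beta=1/a$ gives (b).

For (a), take $\kappa=0$ and $\beta=1/a$. Equality holds exactly when these weights are optimal. The derivative of (2) in the weight of an example $x$ is $1-\langle x,v\rangle$. The weight on $b$ is interior, so optimality requires $\langle b,v\rangle=1$. Given this, the conditions for $-b$ and $(1-\mu)b+p$ hold automatically, because $\langle p,v\rangle=\mu$. The condition for $b+\zeta/4$, whose weight is zero, is $\langle\zeta,v\rangle\ge0$. ■

**Coordinates.** Fix $\mu\in(0,1/2]$, an odd prime $q$ and an integer $L\ge1$. Set

$$
n=q^L,\quad h=\frac{q+1}2,\quad \gamma=\Big(\frac hq\Big)^L,\quad B=3Lq^h,\quad \Delta=\frac{\mu\gamma^2}{400B}.
$$

Throughout the construction we assume

$$
n\mu\ge1\qquad\text{and}\qquad R\ge288\,qn^2\mu. \tag{3}
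$$

Each coordinate $j$ has a pivot $p_j$, a margin $\mu_j$, and a weight $w_j=\mu_j/\|p_j\|^2$.

| Coordinate $j$ | $p_j$ | $\mu_j$ | $w_j$ |
|---|---|---|---|
| $*$ | $\sqrt{\mu/24}\,e_*$ | $1/2$ | $12/\mu$ |
| $(z,\sigma)\in\mathbb F_q^L\times\mathbb F_q$ | $e_{z,\sigma}/(4\sqrt{n\mu})$ | $1/2$ | $8n\mu$ |
| $i\in[N]$ | $e_i/2$ | $\mu$ | $4\mu$ |

We call the first two kinds *shared* and the third *private*. By (3), the shared weights sum to at most $R/24$. Let $N$ be the largest integer for which $W=\sum_jw_j\le R/12$. Then

$$
\frac R{100\mu}\le N\le\frac R{48\mu},\qquad \bar a:=\frac RW\in[12,12.25],\qquad d\le\frac R\mu .
$$

For $A\succeq0$, put $a_j=\|p_j\|_A^2/\mu_j=A_{jj}/w_j$ and $v_j=Ap_j/a_j$. The trace constraint becomes $\sum_jw_ja_j=R$.

Let $\pi$ be the distribution on coordinates with $\pi_j$ proportional to $w_j/\mu_j$. Its normalizer is at most $R/(8\mu)$. Hence every $\pi_j\ge32\mu/R$, and the private coordinates have total mass at least $1/4$.

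**The code.** Fix $H\subset\mathbb F_q$ with $|H|=h$. A *codeword* is a polynomial $Q$ on $\mathbb F_q^L$ of degree less than $h$ in each variable. Every assignment of values on $H^L$ extends to a unique codeword.

Let $b=e_*/2$, $\bar e_{z,\sigma}=\mu b-e_{z,\sigma}$ and $\chi_{z,\sigma}(v)=\langle e_{z,\sigma},v\rangle/\mu$. If $\langle b,v\rangle=1$, then

$$
\langle\bar e_{z,\sigma},v\rangle=\mu\,(1-\chi_{z,\sigma}(v)).
$$

We say that $v$ *encodes* $Q$ if $\langle b,v\rangle=1$ and $\chi_{z,\sigma}(v)=\mathbf 1[\sigma=Q(z)]$ for all $z,\sigma$.

For a point $z$, a direction $l\in[L]$, and a univariate polynomial $g$ of degree less than $h$, define the *line constraint*

$$
\zeta(z,l,g)=\frac1q\sum_{s\in\mathbb F_q}\bar e_{z[l\to s],\,g(s)}-\frac hq\,\bar e_{z,\,g(z_l)} .
$$

Here $z[l\to s]$ is $z$ with its $l$-th entry replaced by $s$. Distinct polynomials of degree less than $h$ disagree at $q-h+1=h$ or more points. So every $v$ that encodes a codeword satisfies $\langle\zeta(z,l,g),v\rangle\ge0$.

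**The hard tasks.** For $t\in H^L$, let $U_l(t)$ be the set of $q^l$ points that agree with $t$ in entries $l+1,\dots,L$. The list $\mathcal Z_t$ contains

- every line constraint $\zeta(z,l,g)$, with multiplicity $n/q^{l-1}$ if $z\in U_{l-1}(t)$ and multiplicity one otherwise;
- $\bar e_{t',0}$ for every $t'\in H^L$;
- $n$ copies of $-e_{t,0}$, and one copy of $-\bar e_{t,1}$.

It has at most $Bn$ entries, all of norm at most 2. We pad it with zero vectors to length $Bn$. A vector that encodes $Q$ with $Q(t)=1$ satisfies all of its constraints.

The *data tasks* are $\tau_{i,t}=\tau(b,p_i,\mu,\mathcal Z_t)$, for $i\in[N]$ and $t\in H^L$.

The *anchor task* of a shared coordinate $j$ is $\tau(2p_j,p_j,1/2,\mathcal Z)$, where $\mathcal Z$ lists $\pm e_{j'}$ for the other shared coordinates $j'$. When $a_j>8$, it attains equality in Lemma 3 exactly when $A_{jj'}=0$ for all these $j'$.

Every task has at most $4Bn$ examples. The next lemma shows that the private coordinates can store arbitrary codewords.

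**Lemma 4** *Let $a_j\in[10,15]$ satisfy $\sum_jw_ja_j=R$, and let $Q_1,\dots,Q_N$ be codewords. Some $A\in\mathcal K$ has these values $a_j$, is diagonal on the shared coordinates, and has $v_i$ encoding $Q_i$ for every $i$.*

**Proof** We construct $A$ as a Gram matrix. Represent the shared coordinates by orthogonal vectors of squared lengths $w_ja_j$. The vector representing $p_i$ must have inner product $2a_i$ with that of $e_*$, inner product $\mu a_i$ with that of each $e_{z,Q_i(z)}$, and inner product zero with the other shared ones. Its component in their span then has squared length at most

$$
\frac{4a_i^2}{120/\mu}+\frac{n\mu^2a_i^2}{80n\mu}<\mu a_i .
$$

Add an orthogonal component to bring the squared length to $\mu a_i$. ■

A wrong symbol in a stored codeword is costly, even though the sub-learner is free to choose a classifier other than $v_i$.

**Lemma 5** *Let $A\in\mathcal K$ be diagonal on the shared coordinates, with all $a_j\in[10,15]$. Let $Q$ be a codeword with $Q(t)=0$. If $\langle b,v_i\rangle=1$ and $\chi_{z,Q(z)}(v_i)\ge1$ for all $z$, then*
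$$
f_{\tau_{i,t}}(A)\ge\tfrac12+\mu\phi(a_i)+\Delta .
$$

**Proof** Let $E_l$ be the average of $\bar e_{z,Q(z)}$ over $z\in U_l(t)$. For each $z\in U_{l-1}(t)$, take the line constraint in direction $l$ whose polynomial $g$ is the restriction of $Q$ to that line. The average of these constraints is $E_l-(h/q)E_{l-1}$.

Give their copies in $\mathcal Z_t$ weight $\omega=(h/q)^{L-l}$, give the copies of $-e_{t,0}$ weight $\gamma$, and give all other entries weight zero. The sum telescopes to

$$
B\bar\zeta=E_L-\gamma E_0-\gamma e_{t,0}=(1-\gamma)\mu b-\frac1n\sum_ze_{z,Q(z)} .
$$

Therefore $\langle B\bar\zeta,v_i\rangle\le-\gamma\mu$. Since the shared block of $A$ is diagonal,

$$
\|B\bar\zeta\|_A^2\le\frac{\mu^2}4\cdot\frac{180}\mu+\frac{120n\mu}n=165\mu .
$$

Lemma 3(b) with $\kappa=\gamma/200$ completes the proof. ■

### 3.3. Proof of Theorem 1

We first turn the construction into lower bounds for uniform convergence and for ERM, and then choose the parameters.

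**Lemma 6** *Let $\mathcal D$ be uniform on the $K=Nh^L$ data tasks. If $T\ge2K$, then $\mathbb E\sup_{\mathcal K}(f-\hat f)\ge\frac\Delta6\sqrt{K/T}$.*

**Proof** Let $\hat p_{i,t}$ be the empirical frequency of $\tau_{i,t}$. Set $Q_i(t)=0$ if $\hat p_{i,t}<1/K$, and $Q_i(t)=1$ otherwise. Apply Lemma 4 with all $a_j=\bar a$. By Lemma 3, the tasks with $Q_i(t)=1$ have loss exactly $\frac12+\mu\phi(\bar a)$. By Lemma 5, the others have loss at least $\Delta$ larger. So

$$
f(A)-\hat f(A)\ge\Delta\sum_{i,t}(1/K-\hat p_{i,t})_+ .
$$

The centered binomial $Y=T\hat p_{i,t}-T/K$ has variance $s^2\ge T/(2K)\ge1$, and $\mathbb EY^4\le4s^4$. Hölder's inequality gives $\mathbb E|Y|\ge s/2$. The sum above therefore has expectation at least $Ks/(4T)\ge\frac16\sqrt{K/T}$. ■

**Lemma 7** *Suppose that $C\frac R\mu\log\frac R\mu\le T\le\frac{Rh^L}{200\mu}$. There is a distribution on tasks with at most $4Bn$ examples under which, with probability at least $0.9$, every ERM has excess risk at least $\Delta/20$.*

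**Proof** Define $\mathcal D_0$ as follows. Draw $j\sim\pi$. If $j$ is shared, output its anchor task. If $j=i$ is private, output $\tau_{i,t}$ for a uniform $t\in H^L$.

The distribution $\mathcal D$ draws from $\mathcal D_0$ with probability $1/2$. Otherwise it picks a uniform $i\in[N]$ and outputs the $i$-th *tie-breaking task*. This task has the single example $\eta o_i$, where

$$
o_i=p_i+\sum_{t\in H^L}e_{t,0}.
$$

For small $\eta>0$, its loss on $\mathcal K$ is $1-\frac{\eta^2}2\|o_i\|_A^2$.

Let $r_j$ be the number of times coordinate $j$ is drawn through $\mathcal D_0$, divided by its expectation. By Chernoff's bound, with probability at least $0.9$ every $r_j$ lies in $[0.9,1.1]$ and every tie-breaking task is drawn. Fix such a sample, and let $S_i$ be the set of $t$ for which $\tau_{i,t}$ was drawn.

*Step 1: minimizers without tie-breaking.* Let $F_0$ be the total loss of the sampled tasks that came from $\mathcal D_0$. Lemma 3 bounds $F_0$ from below by a constant plus a positive multiple of $\sum_jr_jw_j\phi(a_j)$. Subject to $\sum_jw_ja_j=R$, this expression is minimized at

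$$
\hat a_j=\frac{R\sqrt{r_j}}{\sum_{j'}w_{j'}\sqrt{r_{j'}}}\in[10,15].
$$

The minimizer is unique, because $\phi$ is convex everywhere and strictly convex on $(8,\infty)$. Lemma 4 with $Q_i\equiv1$ attains the resulting bound.

Hence $A$ minimizes $F_0$ exactly when $a_j=\hat a_j$ for all $j$ and every sampled task attains equality in Lemma 3. In particular, the shared block of $A$ is diagonal, $\langle b,v_i\rangle=1$, and $v_i$ satisfies the constraints $\mathcal Z_t$ for all $t\in S_i$. Each $S_i$ is nonempty.

*Step 2: tie-breaking.* Call $A$ *selected* if, among the minimizers of $F_0$, it maximizes the sum of $\|o_i\|_A^2$ over the sampled tie-breaking tasks. On the minimizers of $F_0$,

$$
\|o_i\|_A^2=\text{const}+2\mu\hat a_i\sum_{t\in H^L}\chi_{t,0}(v_i).
$$

The constraints give $\chi_{t,0}(v_i)\le1$ for all $t$, and $\chi_{t,0}(v_i)\le0$ for $t\in S_i$. Let $Q_i$ be the codeword that equals 1 on $S_i$ and 0 on $H^L\setminus S_i$. By Lemma 4, these codewords attain all of the bounds simultaneously.

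So a selected $A$ has $\chi_{t,0}(v_i)=1$ for $t\notin S_i$. For $t\in S_i$, the constraint $-\bar e_{t,1}$ gives $\chi_{t,1}(v_i)\ge1$. Thus

$$
\chi_{z,Q_i(z)}(v_i)\ge1 \tag{4}
$$

for every $z\in H^L$.

*Step 3: propagation.* We show by induction on $l$ that (4) holds on $\mathbb F_q^l\times H^{L-l}$. Consider a line in direction $l$ within this set. Let $x$ be the maximum of $1-\chi_{z,Q_i(z)}(v_i)$ on the line.

By induction this quantity is nonpositive at $h$ points of the line, which leaves $q-h=h-1$ other points. If $x>0$, the line constraint at a maximizing point, with $g$ the restriction of $Q_i$, gives $hx\le(h-1)x$. This is impossible. So (4) holds for every $z$.

*Step 4: population loss.* By Lemma 3 and Jensen's inequality, every $A\in\mathcal K$ satisfies

$$
\mathbb E_{\mathcal D_0}f_\tau(A)\ge\tfrac12+\sum_j\pi_j\mu_j\phi(a_j)\ge\tfrac12+\phi(\bar a)\sum_j\pi_j\mu_j .
$$

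Lemma 4 with $a_j=\bar a$ and $Q_i\equiv1$ attains the last value.

For a selected $A$, Lemma 5 adds $\Delta$ to the first bound on every data task that was not drawn. Since $T\le Nh^L/2$, these tasks have $\mathcal D_0$-probability at least $1/8$. In the limit $\eta\to0$, a selected $A$ therefore has excess risk at least $\Delta/16$ under $\mathcal D$.

Finally, since $\mathcal K$ is compact, every limit point of ERMs as $\eta\to0$ is selected. There are finitely many sequences of $T$ task indices, and their law does not depend on $\eta$. By continuity, one sufficiently small $\eta$ gives excess risk at least $\Delta/20$ for every ERM on all the samples under consideration. ■

**Proof of part 1.** This is Assouad's argument. Let $k=\lfloor R\rfloor$ and $d=2k$. Task $j$ has the single example $\sqrt{k/R}\,e_j$. Put $a_j=kA_{jj}/R$, so that $\sum_ja_j=k$. By (2), task $j$ has loss $\varphi(a_j)$, where $\varphi(a)=1-a/2$ for $a\le1$ and $\varphi(a)=1/(2a)$ otherwise.

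Pair up the coordinates and let $\eta=64\varepsilon\le1/2$. In each pair, a uniformly random coordinate is *heavy* and has probability $(1+\eta)/(2k)$. The other has probability $(1-\eta)/(2k)$. The functions $G_\pm(a)=(1\pm\eta)\varphi(a)+a/2$ satisfy

$$
G_-(a)-G_-(0)\ge\frac{\eta a}2,\qquad G_+(a)-G_+(1)\ge\frac\eta2(1-a)_+-\frac{\eta^2}8 .
$$

Guess that $j$ is heavy when $a_j>1/2$, and let $X$ count the wrong guesses. Comparing with the choice $a_j=\mathbf 1[j\text{ is heavy}]$ shows that the excess risk is at least $\eta X/(8k)-\eta^2/16$.

Swapping one pair changes the law of the sample by at most $3T\eta^2/k$ in KL divergence. For $T\le k/(6\eta^2)$, Pinsker's inequality gives $\mathbb EX\ge k/2$. The expected excess risk is then at least $\eta/32>\varepsilon$.

**Proof of parts 2 and 3.** Let $\theta'=\min\{\theta,(1+\nu)/2\}$ for part 2, and $\theta'=\min\{\theta,1/2\}$ for part 3. If $\theta'\le\nu$, part 2 follows from part 1. If $\theta'=0$, so does part 3, because the excess risk of an ERM is at most $2\sup|f-\hat f|$. We exclude these cases.

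Take $0<\xi'<\min\{\nu,\theta',\xi\}/10$. Fix an odd prime $q$ with $\theta'/\log_2q\le\xi'/3$, and let $n=q^L$ be the largest power of $q$ not exceeding $R^{\theta'-\xi'}$. Then $2^L\le R^{\xi'/3}$ and $B=O(\log R)$. For large $R$,

$$
4Bn\le m,\qquad h^L\ge R^{\theta'-2\xi'},\qquad \gamma^2/B\ge R^{-3\xi'/4}.
$$

For part 2, set $\mu=\varepsilon R^{\xi'}$. Condition (3) holds because $\nu<\theta'\le(1+\nu)/2$. These inequalities also give $\nu<1$, and so $d\le R^2$. Apply Lemma 7 with

$$
T=\Big\lfloor\frac{Rh^L}{200\mu}\Big\rfloor\ge R^{1+\nu+\theta'-4\xi'} .
$$

Even the best ERM has expected excess risk at least $0.9\Delta/20$. This exceeds $\varepsilon$ for large $R$, since $\Delta\ge\varepsilon R^{\xi'/4}/400$.

For part 3, set $\mu=1/2$. Then (3) holds and $\Delta\ge R^{-\xi'}$. By Lemma 6, the expected uniform deviation exceeds $\varepsilon$ at

$$
T=\Big\lfloor\frac{K\Delta^2}{40\varepsilon^2}\Big\rfloor\ge\max\{2K,\ R^{1+2\nu+\theta'-6\xi'}\}. \qquad ■
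$$

### 3.4. Proof of Theorem 2

We will use three published inequalities.

**Theorem 8** *(Arora et al., 2012, as stated in Theorem 9 of Bullins et al.) Suppose the symmetric cost matrices satisfy $\eta\|P_t\|\le1$. The trace-one matrices $B_t$ played by matrix multiplicative weights have regret at most $\eta\sum_t\operatorname{tr}(B_tP_t^2)+(\log d)/\eta$.*

**Theorem 9** *(Tropp, 2015, Corollary 7.3.2) Let $X_t$ be independent centered symmetric matrices with $\|X_t\|\le1$ and $\sum_t\mathbb EX_t^2\preceq V$. With $\Lambda=\log(2\operatorname{tr}V/\|V\|)$,*
$$
\mathbb E\Big\|\sum_tX_t\Big\|\le C\big(\sqrt{\|V\|\Lambda}+\Lambda\big).
$$

**Theorem 10** *(PAC-Bayes; see Catoni, 2007) Fix a prior $P$ on hypotheses and a function $\psi$ of a hypothesis and a task. Let $\psi(\mathsf Q)$ and $\hat\psi(\mathsf Q)$ be its population and sample means, averaged over a posterior $\mathsf Q$. Suprema below are over $\mathrm{KL}(\mathsf Q\|P)\le K$.*

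*(a) If $|\psi|\le\beta$, then $\mathbb E\sup|\psi(\mathsf Q)-\hat\psi(\mathsf Q)|\le\beta\sqrt{2(K+1)/T}$.*

*(b) If $\psi\in\{0,1\}$, then $\mathbb E\sup\big((1-e^{-1})\psi(\mathsf Q)-\hat\psi(\mathsf Q)\big)_+\le(K+1)/T$.*

Both parts of Theorem 10 follow from the Donsker–Varadhan formula. Part (a) uses Hoeffding's lemma, and part (b) uses $\mathbb Ee^{-\psi}\le\exp(-(1-e^{-1})\mathbb E\psi)$.

**The posterior.** For a scale $0<s\le R$, set

$$
r_s=\min\{m,\sqrt{R/s}\},\qquad \rho_s=1+sr_s .
$$

Given $A\in\mathcal K$, draw $g_1,\dots,g_k$ independently from $\mathcal N(0,A+\rho_sI)$, and let

$$
\tilde A_k=\frac1k\sum_{j=1}^kg_jg_j^\top-\rho_sI .
$$

We regard $(g_1,\dots,g_k)$ as the hypothesis. The divergence of its law from the prior $\mathcal N(0,\rho_sI)^{\otimes k}$ is

$$
\frac k2\Big(\frac{\operatorname{tr}A}{\rho_s}-\log\det(I+A/\rho_s)\Big)\le\frac{kR}{2\rho_s}. \tag{5}
$$

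The following lemma is where the task size enters.

**Lemma 11** *Fix $A\in\mathcal K$, a task $\tau$ with at most $m$ examples, and $\alpha$ with $c_\tau(\alpha)$ finite. For symmetric $A'$, let $D(A')=f_\tau(A')-J_{A'}(\alpha)$. There is an absolute constant $C_0\ge1$ with the following property. Let $\delta\le1/4$, $0<\eta\le1$, and*
$$
k\ge\Big(\frac{C_0\,\rho_s\log(1/\delta)}{\eta s}\Big)^2 .
$$
*With probability at least $1-\delta$, both $|f_\tau(\tilde A_k)-f_\tau(A)|$ and $|D(\tilde A_k)-D(A)|$ are at most $\eta\,(s+D(A))$.*

**Proof** Write $r=r_s$, $\rho=\rho_s$, $D=D(A)$, $\bar s=s+D$ and $u=u_\alpha$. By (1), $\|u-u_A\|_A^2\le2D$ and $\|u\|_A^2\le4+4D$.

Let $V$ be the span of the examples. Decompose $A+\rho I=A_1+A_2$ so that

$$
0\preceq A_1\preceq A,\qquad 0\preceq A_2\preceq2\rho I,\qquad \dim\big(A_1^{1/2}V\big)\le r .
$$

If $r=m$, take $A_1=A$. Otherwise take the spectral part of $A$ with eigenvalues above $\rho$, whose rank is at most $R/\rho\le r$.

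We may realize $g_j=[A_1^{1/2},A_2^{1/2}]\,\omega_j$, with $\omega_j$ standard Gaussian in $\mathbb R^{2d}$. Put $X=\frac1k\sum_j\omega_j\omega_j^\top-I$. Then

$$
x^\top(\tilde A_k-A)x=\bar x^\top X\bar x,\qquad\text{where }\bar x=(A_1^{1/2}x,\ A_2^{1/2}x).
$$

Let $\Pi$ project onto $A_1^{1/2}V$, let $\Sigma=|\tau|^{-1}\sum_ix_ix_i^\top$, and define

$$
S=\begin{pmatrix}\sqrt{\bar s}\,\Pi&0&A_1^{1/2}u\\0&A_2^{1/2}\Sigma^{1/2}&0\end{pmatrix}.
$$

Using $\operatorname{tr}\Sigma\le1$ and $\max\{1,s,sr\}\le\rho$, we obtain

$$
\|S\|_F^2\le\bar sr+2\rho+4+4D\le11\rho\bar s/s .
$$

Consider any $\alpha'$, and let $u'=u_{\alpha'}$. By Cauchy–Schwarz, $|\langle u',x\rangle|\le\|\Sigma^{1/2}x\|$ for all $x$. So $u'=\Sigma^{1/2}y_0$ for some $\|y_0\|\le1$. Hence $\bar u'=Sy$, where

$$
y=\big(A_1^{1/2}(u'-u)/\sqrt{\bar s},\ y_0,\ 1\big),\qquad \|y\|^2\le2+\|u'-u\|_A^2/\bar s .
$$

A Gaussian moment computation gives $\mathbb E\|S^\top XS\|_F^2\le2\|S\|_F^4/k$. The entries of $S^\top XS$ are quadratic polynomials in Gaussians, so hypercontractivity bounds their $L^p$ norms by $p-1$ times their $L^2$ norms, for $p\ge2$. By Minkowski's inequality the same holds for $\|S^\top XS\|_F$. Markov's inequality with $p=\max\{2,\log(1/\delta)\}$ now shows that, for $C_0$ large enough,

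$$
\|S^\top XS\|_F\le\eta\bar s/10
$$

with probability at least $1-\delta$.

On this event, simultaneously for all $\alpha'$ with $c_\tau(\alpha')$ finite,

$$
|J_{\tilde A_k}(\alpha')-J_A(\alpha')|
\le\frac{\eta\bar s}{10}+\frac\eta{20}\|u'-u\|_A^2
\le\frac{3\eta\bar s}{10}+\frac\eta{10}\|u'-u_A\|_A^2 . \tag{6}
$$

Together with (1), this gives $f_\tau(\tilde A_k)\le f_\tau(A)+0.3\eta\bar s$. Evaluating (6) at the maximizer of $J_A$ gives $f_\tau(\tilde A_k)\ge f_\tau(A)-0.3\eta\bar s$. The first inequality of (6), at $\alpha'=\alpha$, gives $|J_{\tilde A_k}(\alpha)-J_A(\alpha)|\le0.1\eta\bar s$. Both claims follow. ■

**Proof of part 1.** Run the algorithm on $B_t=A_t/R$, and output the average of $A_1,\dots,A_T$. The gradient in round $t$ is $P_t=-\frac R2uu^\top$, where $u=u_{A_t}$ is computed for the current task. By (1),

$$
\|P_t\|\le R/2,\qquad \operatorname{tr}(B_tP_t^2)=\tfrac R4\|u\|^2\|u\|_{A_t}^2\le R/2 .
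$$

We may assume $T\ge R\log d$, since otherwise the claimed bound exceeds one. Theorem 8 with $\eta=\sqrt{2\log d/(RT)}$ bounds the regret by $\sqrt{2RT\log d}$. Taking expectations and using convexity gives the claim.

**Proof of part 2.** It suffices to prove expected excess risk $O(\varepsilon)$ and then rescale $\varepsilon$.

*Step 1: an affine lower bound.* Consider measurable selections $\tau\mapsto\alpha_\tau$ with $c_\tau(\alpha_\tau)\ge0$. They form a convex set, which includes a selection of maximizers for each $A\in\mathcal K$. The quantity $\Phi(A)=\mathbb EJ_A(\alpha_\tau)$ is affine in $A$ and concave in the selection. Since $\mathcal K$ is compact and convex, the minimax theorem gives a selection with

$$
\min_{\mathcal K}\Phi\ge f^*-\varepsilon .
$$

Fix this selection and put $D_\tau(A)=f_\tau(A)-J_A(\alpha_\tau)$, which lies in $[0,2R]$ for $A\in\mathcal K$. With $D=\mathbb ED_\tau$, we have $f=\Phi+D$ and $\hat f=\hat\Phi+\hat D$.

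Let $U=\mathbb E\,u_{\alpha_\tau}u_{\alpha_\tau}^\top$. Since $-1\le\min_{\mathcal K}\Phi\le1-R\|U\|/2$, we have $\|U\|\le4/R$. Also $\operatorname{tr}U\le1$. Theorem 9 with $V=T(U+e_1e_1^\top/R)$ gives

$$
R\,\mathbb E\|\hat U-U\|\le C\Big(\sqrt{\frac{R\log(2R)}T}+\frac{R\log(2R)}T\Big)=O(\varepsilon). \tag{7}
$$

*Step 2: the remainder.* Put $\delta=\varepsilon/(2R)$ and $\Lambda=\log(1/\delta)$. Let $s$ range over the $O(\Lambda)$ scales $2^j\varepsilon\le R$ with $j\ge0$.

At scale $s$, apply Lemma 11 with $\eta=1/2$ and the smallest allowed $k$. By (5), every posterior has divergence at most $K_s=C\Lambda^2R\rho_s/s^2$. For each fixed $A$ and $\tau$, except with probability $\delta$ over the posterior,

$$
D_\tau(A)>5s\ \Longrightarrow\ D_\tau(\tilde A_k)>2s\ \Longrightarrow\ D_\tau(A)>s .
$$

Apply Theorem 10(b) to $\psi=\mathbf 1[D_\tau(\tilde A_k)>2s]$. This yields a random variable $Y_s\ge0$ with $\mathbb EY_s\le(K_s+1)/T$ such that, for all $A\in\mathcal K$,

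$$
(1-e^{-1})\Pr[D_\tau(A)>5s]\le\widehat{\Pr}[D_\tau(A)>s]+2\delta+Y_s .
$$

For $0\le x\le2R$ we have

$$
x\le5\varepsilon+\sum_s5s\,\mathbf 1[x>5s],\qquad \sum_ss\,\mathbf 1[x>s]\le2x .
$$

Moreover $\sum_ss\le2R$, and $\rho_s/s\le1/\varepsilon+r_\varepsilon$ at every scale. Summing over the scales gives

$$
\mathbb E\sup_{\mathcal K}(D-16\hat D)\le C\Big(\varepsilon+\frac{\Lambda^3R\,(1/\varepsilon+r_\varepsilon)}T\Big)=O(\varepsilon). \tag{8}
$$

*Step 3: conclusion.* Let $A^*$ minimize $f$, and let $\hat A$ be any ERM. Then $\Phi(A^*)\le f^*$ and $D(A^*)\le\varepsilon$. The inequality $\hat f(\hat A)\le\hat f(A^*)$ implies

$$
\hat D(\hat A)+\big(\Phi(\hat A)-f^*+\varepsilon\big)\le Y:=\hat D(A^*)+R\|\hat U-U\|+\varepsilon .
$$

Both terms on the left are nonnegative. Therefore

$$
f(\hat A)-f^*=D(\hat A)+\Phi(\hat A)-f^*\le16Y+\sup_{\mathcal K}(D-16\hat D).
$$

The right side does not depend on the choice of $\hat A$. By (7) and (8), its expectation is $O(\varepsilon)$.

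**Proof of part 3.** Use Lemma 11 with $s=1$ and $\alpha=0$, so that $D(A)\le1$. Here $\rho=1+\min\{m,\sqrt R\}$. Set

$$
\delta=\frac1{4T^2},\qquad k_j=4^j\big\lceil(C_0\rho\log(1/\delta))^2\big\rceil\quad\text{for }0\le j\le j_0:=\lceil\log_2T\rceil .
$$

Form all the matrices $\tilde A_{k_j}$ from one Gaussian sequence. Put $F_j=f_\tau(\tilde A_{k_j})$ and $F_{-1}=0$. Let $\psi_j$ be $F_j-F_{j-1}$ clipped to $[-6\cdot2^{-j},6\cdot2^{-j}]$. It depends only on the task and the first $k_j$ Gaussian vectors.

Fix $A$ and $\tau$. Except with probability $(j_0+1)\delta$, we have $|F_j-f_\tau(A)|\le2\cdot2^{-j}$ for every $j$, and then no clipping occurs. Since $|\sum_j\psi_j|\le12$ always, the posterior mean of $\sum_j\psi_j$ is within $O(1/T)$ of $f_\tau(A)$. This holds uniformly in $A$ and $\tau$.

By (5) and Theorem 10(a), level $j$ contributes at most

$$
6\cdot2^{-j}\sqrt{\frac{k_jR/\rho+2}T}\le C\log(2T)\sqrt{\frac{R\rho}T}
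$$

to the expected uniform deviation. Summing over the $j_0+1$ levels completes the proof. ■

## 4. Discussion

For admissible losses, the guarantee of Bullins et al. (2019) improves by a factor of $1/\lambda$, and for the hinge loss it cannot be improved further apart from the factor $\log d$. Their use of an online algorithm matters for this rate. Once the task size grows polynomially in $1/\lambda$, no uniform convergence bound over $\mathcal K$ can match it. Once both $m$ and $1/\lambda$ exceed $1/\varepsilon$ polynomially, no analysis of exact ERM can match it either.

The lower bounds have limits. They determine exponents when $\varepsilon$ and $m$ are fixed powers of $\lambda$. They do not settle the subpolynomial factors, or the case of constant $\varepsilon$. Lemma 7 uses a small perturbation that depends on $T$, so it concerns exact minimizers, and approximate or further regularized ones may do better. As in the original model, tasks are arbitrary lists of examples, and the objective is the regularized training loss on a new task. It would be interesting to know whether the same thresholds govern test error when the examples within each task are drawn independently.
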